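# Cascade Submodular Maximization: The Price of Determinism When Customers Can Skip Questions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online quiz often lets the customer skip a question by choosing "Prefer Not to Answer" (PNA). Tang and Yuan model the design of such a quiz as submodular maximization under a cascade browse model. They obtain the ratio $(1-1/e-\epsilon)/4$ both with and without PNA, and they rule out ratios above $1-1/e$. We determine how closely a deterministic algorithm can approach this limit when the utility is given by a value oracle. With $O(n^d)$ queries on a pool of $n$ questions, the best ratio is $1-1/e-\Theta(1/d)$. Thus the ratio $1-1/e-\epsilon$ costs $n^{\Theta(1/\epsilon)}$ queries. The PNA option is responsible for this cost: the exponent becomes an absolute constant if the option is withdrawn, or if the algorithm may randomize. The separation is exponential at the limit itself. If customers never leave and skip each question with probability $1/2$, a randomized algorithm attains $1-1/e$ with polynomially many queries, while every deterministic algorithm needs $2^{n^{\Omega(1)}}$.

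## 1. Introduction

A retailer who knows nothing about a new visitor can ask her a few questions and tailor its offers to her answers. The retailer must decide which questions to ask and in what order, knowing that she may skip some and may leave before the end. Tang and Yuan (2021a) introduced *cascade submodular maximization* to capture this decision. Their guarantee is about $0.158$ and their hardness bound is about $0.632$. We ask how much of this gap can be closed, and at what cost. Three features of the problem matter for the answer.

**Access to the Utility.** The model assumes only that the utility $g$ of a set of answered questions is monotone and submodular. We therefore use the standard value oracle, which returns $g(\mathcal S)$ for any set $\mathcal S$, and we count queries.

**PNA Option.** Without PNA, the answered questions form a prefix of the quiz, so a few queries give the expected utility exactly. With PNA, the expectation ranges over exponentially many sets. The algorithm of Tang and Yuan for this case takes such expectations as available.

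**Randomization.** Expectations can be estimated by sampling. For classical submodular maximization over a matroid, sampling turned out to be unnecessary: Buchbinder and Feldman (2024) obtain $1-1/e-\epsilon$ deterministically, with an exponent that does not depend on $\epsilon$. We show that no such result is possible for quizzes with PNA.

### 1.1 Summary of Contributions

Our main contribution is a lower bound (Section 4). A deterministic algorithm with $O(n^d)$ queries has ratio at most
$$1-e^{-1+1/(4d+4)}.$$
This is below $0.584$ for linearly many queries and below $0.601$ for quadratically many. It holds even if the customer never leaves, and it needs no complexity assumption. The same construction shows that the ratio $1-1/e-\epsilon$ requires $p^{-\Omega(1/\epsilon)}$ queries when all questions have answer-through-rate $p\le 1/2$.

We then show that the loss of order $1/d$ is the right one (Section 5). For the general model, we give a deterministic algorithm with $O(n^d)$ queries and ratio $1-1/e-O(1/d)$. Two variants of it locate the source of the difficulty (Section 6). Table 1 collects these results. Proofs appear in the appendix.

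**Table 1. Exponent of $n$ in the number of queries needed for the ratio $1-1/e-\epsilon$**

| | Without PNA | With PNA |
|---|---|---|
| Deterministic | at most 5 | $\Theta(1/\epsilon)$ |
| Randomized | at most 5 | at most 7 |

## 2. Literature Review

Three lines of work bear on our results.

### 2.1 Cascade Models and Product Ranking

Kempe and Mahdian (2008) optimize linear utilities under a cascade model. For the submodular problem studied here, the best published ratio we know is that of Tang and Yuan (2021a). Tang and Yuan (2021b) give a $0.12$-approximation for an adaptive version. Asadpour et al. (2020) give a randomized $(1-1/e)$-approximation for product ranking, in a model where the customer's patience does not depend on the products shown. These papers do not ask whether randomization is necessary.

### 2.2 Deterministic Submodular Optimization

When the customer never leaves, our problem is a non-adaptive stochastic submodular maximization problem in the sense of Asadpour and Nazerzadeh (2016). The usual solution is the greedy algorithm of Nemhauser et al. (1978) with sampled marginal values.

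Our algorithm uses the colored local search and potential function of Buchbinder and Feldman (2024), who build on Filmus and Ward (2014). Their method needs exact values of the objective, which we lack. We replace the objective by an average over few, positively correlated outcomes. That positive correlation lowers a submodular expectation is known (Christofides and Vaggelatou 2004). Related work of Chekuri et al. (2026) and Adamczyk et al. (2026) replaces a uniformly random set by a small fixed family in unconstrained maximization.

### 2.3 Value Oracle Lower Bounds

Hiding a good solution from the oracle is a classical method (Nemhauser and Wolsey 1978, Vondrák 2013), and one part of our instance uses it. That method also applies to randomized algorithms, so it cannot go below $1-1/e$ here. A recent preprint (arXiv:2612.21633) proves that deterministic algorithms need $\Omega(n^{4/3})$ queries to attain exactly $1-1/e$ under a cardinality constraint, which is a special case of our problem. With PNA we obtain an exponential bound. The new step is to lower the utility of typical random sets while preserving submodularity and every answer the oracle has given.

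## 3. Preliminaries and Problem Formulation

### 3.1 Preliminaries

**Utility of Answered Questions.** Let $\Omega$ be a pool of $n$ questions. The function $g:2^\Omega\to\mathbb R$ is monotone and submodular, with $g(\emptyset)=0$. We write $g(q\mid\mathcal S)=g(\mathcal S+q)-g(\mathcal S)$, and likewise for other set functions. A *second difference* is a quantity $g(q\mid\mathcal S+q')-g(q\mid\mathcal S)$ with distinct $q,q'\notin\mathcal S$. A function is submodular (resp. supermodular) exactly when all its second differences are nonpositive (resp. nonnegative). We put $x_+=\max\{x,0\}$.

**Question Scanning Process.** The customer reads a sequence $Q$ in order. On reading $q$, she answers with probability $p_q^+$, chooses PNA with probability $p_q^-$, and otherwise leaves. After an answer (resp. PNA) she continues with probability $c_q^+$ (resp. $c_q^-$). Her choices at different questions are independent. She therefore passes $q$ with probability $c_q=p_q^+c_q^++p_q^-c_q^-$. The *reachability* $C_q$ is the product of $c_{q'}$ over the questions $q'$ that precede $q$.

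### 3.2 Problem Formulation

Let $f(Q)$ be the expected utility of the set of answered questions, and let $1\le b\le n$.

> **P1** Maximize $f(Q)$ **subject to** $|Q|\le b$.

We write $\mathrm{OPT}$ for the optimal value and $\mu=\max_q p_q^+g(\{q\})$. Then $\mu\le\mathrm{OPT}\le b\mu$, and we assume $\mu>0$. An algorithm knows $b$ and all the probabilities. It may query $g$ adaptively, on sets of any size.

**Definition 1.** For $d\ge1$, let $\alpha(d)$ be the supremum of the ratios guaranteed for **P1** by deterministic algorithms that make $O(n^d)$ queries.

**Definition 2.** An instance is *skip-only with rate $p$* if $p_q^+=p$, $p_q^-=1-p$ and $c_q^+=c_q^-=1$ for all $q$.

In a skip-only instance, every ordering of a set $\mathcal S$ has value $v(\mathcal S)=\mathbb E[g(\mathcal R(\mathcal S))]$, where $\mathcal R(\mathcal S)$ keeps each question of $\mathcal S$ independently with probability $p$.

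## 4. Lower Bounds with PNA Option

We first let the algorithm run on a utility that depends only on the number of answers. We then change the utility in two ways that the algorithm cannot see. One change hides a good quiz. The other makes the chosen quiz worse than the algorithm's queries suggest.

### 4.1 Instance Design

Fix a deterministic algorithm and a skip-only instance with $n\ge2b$ and rate $p$. Put $k=pb$. The construction has parameters $r\in[1,k]$, $K>1$, $T\ge1$ and $z\in(0,1)$. Run the algorithm on
$$g_0(\mathcal Y)=1-\exp(-\min\{|\mathcal Y|/k,\,T\}).$$
Let $\mathfrak F$ consist of the queried sets and $\emptyset$, and let $N=|\mathfrak F|$. Let $\mathcal S$ be a set of $b$ questions that contains the output.

**Lemma 1.** *Suppose that*
$$N\left(\frac{eTb}{z(n-b)}\right)^{zk}<1.\tag{1}$$
*Then there is a set $\mathcal O\subseteq\Omega\setminus\mathcal S$ of size $b$ such that $|\mathcal A\cap\mathcal O|\le zk$ for every $\mathcal A\in\mathfrak F$ with $|\mathcal A|\le Tk$.*

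Assume (1) and fix such a set $\mathcal O$. We next measure how little a set resembles the small queries. Define
$$\mathfrak A=\{\mathcal A\setminus\mathcal O:\ \mathcal A\in\mathfrak F,\ |\mathcal A\setminus\mathcal O|<Kk\},\qquad D(\mathcal Y)=\mathbb E\Big[\min_{\mathcal A\in\mathfrak A}|\mathcal Y'\setminus\mathcal A|\Big],$$
where $\mathcal Y'$ keeps each element of $\mathcal Y$ independently with probability $r/k$.

The function $D$ vanishes on $\mathfrak A$. If $r$ is large enough, $D$ is of order $r$ on a typical outcome of $\mathcal R(\mathcal S)$. Its second differences are at most $r^2/k^2$ in size, while those of $g_0$ are of order $1/k^2$. This leaves room to subtract about $D/r^2$ from the utility, which costs the algorithm about $1/r$.

To carry this out, let
$$\delta=\frac1{r(r+2+2/K)},\qquad \chi(t)=\Big(1-\frac t{Kk}\Big)_+,\qquad \Lambda(\mathcal Y)=\frac{|\mathcal Y|}k-\delta\,\chi(|\mathcal Y|)\,D(\mathcal Y).$$
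Let $V(x)=e^{-x}$ for $x\le z$ and $V(x)=e^{-z}(1+z-x)_+$ for $x\ge z$. The hard utility is
$$g(\mathcal Y)=\min\Big\{1-e^{-T},\ \ 1-e^{-\Lambda(\mathcal Y\setminus\mathcal O)}\,V\big(|\mathcal Y\cap\mathcal O|/k\big)\Big\}.$$

### 4.2 Performance Analysis

We first check that $g$ is a valid utility and that the algorithm cannot tell it from $g_0$.

**Lemma 2.** *The function $g$ is monotone and submodular, and $g(\emptyset)=0$.*

**Lemma 3.** *The functions $g$ and $g_0$ agree on $\mathfrak F$. Hence the algorithm returns the same sequence on both.*

We next compare the hidden quiz with the chosen one.

**Lemma 4.** *For $\lambda>0$, let $I_\lambda=\big(\ln N+Krp(e^\lambda-1)\big)/\lambda$. Under the utility $g$,*
$$v(\mathcal O)\ge1-z-e^{-T}-\frac1{\sqrt k},\qquad v(\mathcal S)\le1-\exp\Big(-1+\delta\Big[\Big(1-\frac1K\Big)(r-I_\lambda)-\frac{2r}{\sqrt k}\Big]\Big).$$

Two choices of parameters give our main theorems.

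**Theorem 1.** *For every $d\ge1$, we have $\alpha(d)\le1-e^{-1+1/(4d+4)}$. The bound holds even for skip-only instances.*

**Theorem 2.** *Let $0<p\le1/2$, $r\ge5000$ and $n\ge14r^7/p^2$. A deterministic algorithm with ratio $1-1/e-1/(1000r)$ on skip-only instances with $n$ questions and rate $p$ makes more than $p^{-r/100}$ queries in the worst case.*

**Corollary 3.** *On skip-only instances with rate $1/2$, a deterministic algorithm needs $2^{\Omega(n^{1/7})}$ queries to guarantee the ratio $1-1/e$. A randomized algorithm attains this ratio in expectation with polynomially many queries.*

## 5. A Matching Algorithm under General Model

We now allow arbitrary answer and continuation probabilities. Fix an integer $\ell\ge100$ and put $\epsilon=1/\ell$. The notation $O_\epsilon$ hides factors that depend only on $\epsilon$. Define
$$w_q=-\ln c_q,\qquad a_q=p_q^+(1-c_q^+),\qquad s_q=p_q^+c_q^+/c_q,$$
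with $w_q=\infty$ and $s_q=0$ if $c_q=0$. We call $w_q$ the *weight* of $q$. The number $a_q$ is the probability of answering $q$ and then leaving, and $s_q$ is the probability that $q$ was answered given that it was passed. Thus $a_q\le1-c_q$ and $p_q^+=a_q+c_qs_q$.

### 5.1 Algorithm Design

The algorithm guesses where the customer leaves, replaces independent answers by a surrogate that it can evaluate, and runs a local search on that surrogate.

**Templates.** Let $i_1$ be the least integer with $\sum_{i=\ell^2}^{i_1}\epsilon^6/(4i)>\ln\ell$. A *template* specifies:

- a number $m$ of blocks, with $2\le m\le4i_1$, each marked *single* or *group*, where block $m$ is single;
- a last question $\hat q$;
- budgets $t_1,\dots,t_{m-1}$, which are positive multiples of $\epsilon/m$, sum to at most $\ln\ell+\epsilon$, and are at most $\epsilon$ for group blocks;
- a map $\Omega\to\{1,\dots,m-1\}$.

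We take the maps from a perfect hash family (Alon et al. 1995). This is an explicit family of $2^{O(m)}\log n$ maps such that every set of at most $m-1$ questions is mapped injectively by some member. We close the family under permutations of the blocks. There are $O_\epsilon(n\log n)$ templates.

Put $\eta=\epsilon^6/m$. A question $q\ne\hat q$ is *light* if $w_q\le\eta$, and *heavy* otherwise. A *placement* $x=(q,j)$, with question $q_x=q$, is one of the following:

- the pair $(\hat q,m)$;
- a light question and a group block;
- a heavy question and the block $j$ to which it is mapped, provided $j$ is single and $w_q\le t_j$.

The placements in one single block form a *class*, as do the placements of one light question. We also add $b$ dummy placements, each in its own class, which contribute nothing to any quantity below. A set $\mathcal X$ of placements is *feasible* if $|\mathcal X|\le b$ and its members lie in distinct classes. Its questions are then distinct. Listing them block by block, in any order within a block, gives a sequence $Q_{\mathcal X}$.

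Let $W_j(\mathcal X)$ be the total weight placed in block $j$. The *excess* of $\mathcal X$ is
$$\mathrm{ex}(\mathcal X)=\sum_{j\text{ group}}(W_j(\mathcal X)-t_j)_+.$$

**An Auxiliary Objective.** Let $L_j=\exp(-\sum_{i<j}t_i)$. Put $y_j=L_j-L_{j+1}$ for $j<m$ and $y_m=L_m$. We view $y_\tau$ as the probability of the *scenario* in which the customer stops in block $\tau$. For $x=(q,j)$, let $\pi_x(\tau)=0$ if $\tau<j$, let $\pi_x(\tau)=s_q$ if $\tau>j$, and let
$$\pi_x(j)=\begin{cases}p_q^+&\text{if }j=m,\\ a_q/(1-e^{-t_j})&\text{if }j<m\text{ is single},\\ \min\{1,\ s_q+a_q/(1-e^{-t_j})\}&\text{if }j\text{ is a group block.}\end{cases}$$
These numbers lie in $[0,1]$. Let $G(\mathcal X)$ be the expected utility when $\tau$ is drawn from $y$ and each $x\in\mathcal X$ then yields an answer to $q_x$ independently with probability $\pi_x(\tau)$. We allow multisets here and below, so $\mathcal X+x$ always contains a new copy of $x$.

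**The Surrogate.** Take $M=\ell^3n$ *cells*. Let $\mathcal Z$ contain each cell independently with probability $\sigma=\epsilon^2/n$, so that $\mathbb E|\mathcal Z|=\ell$. Call $x$ *rare in $\tau$* if $\pi_x(\tau)<\epsilon/n$.

A *tag* of $x$ is a list $B=(\mathcal B_1,\dots,\mathcal B_m)$ of sets of cells. The set $\mathcal B_\tau$ is empty if $x$ is rare in $\tau$. Otherwise it has the largest size, up to $M$, for which $\Pr[\mathcal B_\tau\cap\mathcal Z\ne\emptyset]\le\pi_x(\tau)$.

For a multiset $\mathcal X$ of tagged placements, let $\mathcal T_\tau(\mathcal X,\mathcal Z)$ consist of the questions of those members whose set $\mathcal B_\tau$ meets $\mathcal Z$. Define
$$H(\mathcal X)=\sum_\tau y_\tau\Big(\mathbb E\big[\mathbf 1_{|\mathcal Z|\le3\ell}\ g(\mathcal T_\tau(\mathcal X,\mathcal Z))\big]+\sum_{x\in\mathcal X\text{ rare in }\tau}\pi_x(\tau)\,g(\{q_x\})\Big).$$
Both $G$ and $H$ are monotone and submodular and vanish on $\emptyset$. The function $H$ can be evaluated exactly with $O_\epsilon(n^{3\ell})$ queries.

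**Local Search.** Give each member of $\mathcal X$ one of $\ell$ colors. Let $\mathcal X_J$ be the members whose color lies in $J$, and let $H_i(\mathcal X)$ be the average of $H(\mathcal X_J)$ over all sets $J$ of $i$ colors. For a guess $\nu$ of $\mathrm{OPT}$, put $\beta=1+\epsilon+\epsilon^2$, $\Gamma=4m\nu/\epsilon^3$, and
$$\Phi(\mathcal X)=\sum_{i=1}^\ell\frac{\beta^{i-1}}iH_i(\mathcal X),\qquad P(\mathcal X)=\Gamma\sum_{j\text{ group}}(W_j(\mathcal X)-t_j)_+^2.$$

For each placement and each color, we form a *candidate* $x'$ by choosing a tag for which $\Phi(x'\mid\mathcal X)$ is at least its average over all tags. A *swap* replaces some $x\in\mathcal X$ by a candidate $x'$ so that the result is feasible. Its *gain* is
$$\Phi(x'\mid\mathcal X)-\Phi(x\mid\mathcal X-x)-\big(P(\mathcal X-x+x')-P(\mathcal X)\big).$$

> **Algorithm 1** Deterministic Question Selection and Sequencing
>
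> 1. Set $\theta=\epsilon\mu/b$.
> 2. For each template and each $\nu\in\{\mu,2\mu,4\mu,\dots,2^{\lceil\log_2b\rceil}\mu\}$, let $\mathcal X$ be the $b$ dummies, and perform swaps of gain greater than $\theta$ until none remains.
> 3. Among the final solutions with $\mathrm{ex}(\mathcal X)\le\epsilon$, choose one with the largest $H(\mathcal X)$.
> 4. Return $Q_{\mathcal X}$.

### 5.2 Performance Analysis

The first two lemmas relate the auxiliary objective to **P1**.

**Lemma 5.** *For every template and every placement $x=(q,j)$, we have $\sum_\tau y_\tau\pi_x(\tau)\le e^\epsilon L_jp_q^+$. For every feasible $\mathcal X$, we have $G(\mathcal X)\le e^{2\epsilon+\mathrm{ex}(\mathcal X)}f(Q_{\mathcal X})$.*

**Lemma 6.** *Some template admits a feasible set $\mathcal X^*$ of size $b$ and excess zero such that, for all $\mathcal Y_1,\dots,\mathcal Y_m\subseteq\Omega$,*
$$\sum_\tau y_\tau\Big(g(\mathcal Y_\tau)+\sum_{x\in\mathcal X^*}\pi_x(\tau)\,g(q_x\mid\mathcal Y_\tau)\Big)\ge(1-2\epsilon)\mathrm{OPT}.$$

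The surrogate need not be close to $G$. It is enough that it never overestimates $G$ by much, and that it has large marginal values whenever its own value is small.

**Lemma 7.** *For every template and every feasible tagged $\mathcal X$, we have $(1-\epsilon)H(\mathcal X)\le G(\mathcal X)$.*

**Lemma 8.** *For the template of Lemma 6, every tagged $\mathcal X$, and uniformly random tags $B$,*
$$\sum_{x\in\mathcal X^*}\mathbb E_B\big[H((x,B)\mid\mathcal X)\big]\ge(1-4\epsilon)\mathrm{OPT}-(1+\epsilon)H(\mathcal X).$$

We analyze the search with some slack in its threshold, for use in Section 6.

**Lemma 9.** *Suppose that every swap performed has gain above $\theta/2$, and that a run stops only when no swap has gain above $2\theta$. Then every run makes at most $8\ell^2b^2$ swaps. A run with the template of Lemma 6 and $\mathrm{OPT}\le\nu\le2\mathrm{OPT}$ ends with $\mathrm{ex}(\mathcal X)\le\epsilon$ and $H(\mathcal X)\ge(1-1/e-5\epsilon)\mathrm{OPT}$.*

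**Theorem 4.** *Algorithm 1 has ratio $1-1/e-8/\ell$ and makes $O_\epsilon(n^{3\ell+5})$ queries.*

Taking $\ell=\lfloor(d-5)/3\rfloor$ and combining with Theorem 1 gives the following.

**Corollary 5.** *For $d\ge305$,*
$$1-\frac1e-\frac{25}d\ \le\ \alpha(d)\ \le\ 1-\frac1e-\frac1{e(4d+4)}.$$

## 6. Extensions

### 6.1 Extension 1: Withdrawing PNA or Allowing Randomization

The exponent in Theorem 4 grows with $\ell$ only because of the surrogate. We can work with $G$ itself when it can be evaluated or sampled.

**Theorem 6.** *Fix $\epsilon>0$. If $p_q^-=0$ for all $q$, a deterministic algorithm has ratio $1-1/e-\epsilon$ with $O_\epsilon(n^5)$ queries. Under the general model, a randomized algorithm has this ratio in expectation with $O_\epsilon(n^7)$ queries.*

### 6.2 Extension 2: Other Quiz Designs

Theorems 1 and 2 also hold for the three extensions of Tang and Yuan (2021a), because each contains the skip-only instances. For slot-dependent decay, set every decay factor to one. When PNA is a decision variable, give the version without PNA an answer-through-rate of zero. For the scrolling design, use the rate $p$ in every slot. We do not claim matching algorithms for these designs.

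## 7. Conclusion

Deterministic quiz design can approach the ratio $1-1/e$, and with $O(n^d)$ queries it falls short by $\Theta(1/d)$. Withdrawing PNA or allowing randomization makes every ratio below $1-1/e$ attainable with a fixed exponent. Our algorithm serves to establish this exponent, and its hidden constants are far too large for practice. Our hard utilities are general submodular functions. Whether the same barrier holds for entropy utilities remains open.

## Appendix

### Proof of Lemma 1

Choose $\mathcal O$ uniformly among the $b$-subsets of $\Omega\setminus\mathcal S$, and let $t=\lceil zk\rceil$. If $|\mathcal A|\le Tk$, then
$$\Pr[|\mathcal A\cap\mathcal O|\ge t]\le\binom{|\mathcal A|}t\Big(\frac b{n-b}\Big)^t\le\Big(\frac{eTb}{z(n-b)}\Big)^t.$$
By (1), the base is less than one and this probability is less than $1/N$. A union bound completes the proof. ∎

### Proof of Lemma 2

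The function $\mathcal Y\mapsto\min_{\mathcal A\in\mathfrak A}|\mathcal Y\setminus\mathcal A|$ has marginal values in $\{0,1\}$, so its second differences are at least $-1$. Fix $\mathcal Y$ and two distinct questions outside it. Let $D_1,D_2$ be their marginal values for $D$, and let $D_{12}$ be the second difference. Each question is kept with probability $r/k$, so
$$0\le D_1,D_2\le r/k,\qquad D_{12}\ge-r^2/k^2.$$

Write $\chi_i=\chi(|\mathcal Y|+i)$. The function $\chi$ is convex, nonincreasing and $1/(Kk)$-Lipschitz, with values in $[0,1]$. A marginal value of the product $\chi D$ therefore satisfies $\chi_1D_1+(\chi_1-\chi_0)D(\mathcal Y)\le r/k$. The second difference of $\chi D$ is
$$\chi_2D_{12}+(\chi_2-\chi_1)(D_1+D_2)+(\chi_2-2\chi_1+\chi_0)D(\mathcal Y)\ \ge\ -\frac{r^2+2r/K}{k^2}.$$
In the same notation, it follows that
$$\Lambda_1,\Lambda_2\ge\frac{1-\delta r}k>0,\qquad \Lambda_{12}\le\frac{\delta(r^2+2r/K)}{k^2}=\frac{1-2\delta r}{k^2}\le\Lambda_1\Lambda_2.$$
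Hence $e^{-\Lambda}$ is nonincreasing. Its second difference equals
$$e^{-\Lambda(\mathcal Y)-\Lambda_1-\Lambda_2}\big[(e^{\Lambda_1}-1)(e^{\Lambda_2}-1)-(1-e^{-\Lambda_{12}})\big].$$
The bracket is at least $\Lambda_1\Lambda_2-\Lambda_{12}\ge0$, so $e^{-\Lambda}$ is supermodular.

The function $V$ is nonnegative, nonincreasing and convex. Thus both $e^{-\Lambda(\mathcal Y\setminus\mathcal O)}$ and $V(|\mathcal Y\cap\mathcal O|/k)$ are nonnegative, nonincreasing and supermodular. Their product has the same properties. Indeed, the factors depend on disjoint sets of questions, and a second difference with one question from each set is a product of two nonpositive numbers.

One minus the product is therefore monotone and submodular, and it vanishes at $\emptyset$. Taking the minimum with a positive constant preserves these properties. ∎

### Proof of Lemma 3

Let $\mathcal A\in\mathfrak F$. Either $\mathcal A\setminus\mathcal O\in\mathfrak A$, in which case $D(\mathcal A\setminus\mathcal O)=0$, or $\chi(|\mathcal A\setminus\mathcal O|)=0$. In both cases $\Lambda(\mathcal A\setminus\mathcal O)=|\mathcal A\setminus\mathcal O|/k$.

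If $|\mathcal A|\le Tk$, then $|\mathcal A\cap\mathcal O|\le zk$, so the product in the definition of $g$ equals $e^{-|\mathcal A|/k}$. If $|\mathcal A|>Tk$, the product is less than $e^{-T}$, because $V(x)\le e^{-x}$. Either way $g(\mathcal A)=g_0(\mathcal A)$. By induction on the queries, the deterministic algorithm behaves identically on $g$ and $g_0$. ∎

### Proof of Lemma 4

Let $\mathcal R$ be $\mathcal R(\mathcal O)$ or $\mathcal R(\mathcal S)$, and put $x=|\mathcal R|/k$. This variable has mean $1$ and variance at most $1/k$. Hence $\mathbb E|x-1|\le1/\sqrt k$ and $\mathbb E[x|x-1|]\le2/\sqrt k$.

For $\mathcal R=\mathcal R(\mathcal O)$, the inequality $V(x)\le z+|x-1|$ gives $g(\mathcal R)\ge1-e^{-T}-z-|x-1|$. This proves the first bound.

For $\mathcal R=\mathcal R(\mathcal S)$, we have $g(\mathcal R)\le1-e^{-\Lambda(\mathcal R)}$. Jensen's inequality gives
$$v(\mathcal S)\le1-\exp\big(-1+\delta\,\mathbb E[\chi(|\mathcal R|)D(\mathcal R)]\big).$$
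Since $\chi(|\mathcal R|)\ge1-1/K-|x-1|$ and $0\le D(\mathcal R)\le rx$,
$$\mathbb E[\chi(|\mathcal R|)D(\mathcal R)]\ge(1-1/K)\,\mathbb E[D(\mathcal R)]-2r/\sqrt k.$$
The subsample $\mathcal R'$ keeps each question of $\mathcal S$ independently with probability $r/b$. Thus $\mathbb E[D(\mathcal R)]=r-I$, where $I=\mathbb E[\max_{\mathcal A\in\mathfrak A}|\mathcal R'\cap\mathcal A|]$. Each $|\mathcal R'\cap\mathcal A|$ is binomial with mean at most $Kk\cdot r/b=Krp$. Therefore
$$e^{\lambda I}\le\sum_{\mathcal A\in\mathfrak A}\mathbb E\big[e^{\lambda|\mathcal R'\cap\mathcal A|}\big]\le N\exp\big(Krp(e^\lambda-1)\big),$$
which says that $I\le I_\lambda$. ∎

### Proof of Theorem 1

Let $r=2d$. Fix $\gamma\in(0,1)$, $z\in(0,1/4)$, $K>1$, $T\ge2$, and $k\ge\max\{r,16\}$ with $\gamma zk>d$. For large $n$, take $b=\lfloor n^{1-\gamma}\rfloor$ and $p=k/b$. The left side of (1) is $O(n^{d-\gamma zk})$, so (1) holds for large $n$.

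With $\lambda=\ln(1/p)$,
$$I_\lambda\le\frac{\ln N+Kr}{\ln(1/p)}\le\frac d{1-\gamma}+o(1).$$
By Lemmas 2 and 3, the ratio of the algorithm is at most $v(\mathcal S)/v(\mathcal O)$. Apply Lemma 4. Let $n\to\infty$, then $k\to\infty$, and finally $\gamma,z\to0$ and $K,T\to\infty$. The lower bound on $v(\mathcal O)$ tends to $1$. The upper bound on $v(\mathcal S)$ tends to
$$1-\exp\Big(-1+\frac{2d-d}{2d(2d+2)}\Big)=1-e^{-1+1/(4d+4)}.\qquad∎$$

### Proof of Theorem 2

Suppose that the algorithm makes at most $p^{-r/100}$ queries, so that $N\le p^{-r/80}$. Take $b=\lceil r^4/p^2\rceil$, $K=3/2$, $T=r$ and $z=1/r^2$. Then $k\ge r^4/p$ and $n-b\ge6r^3b$. The base in (1) is at most $e/6<1/2$, and $zk\ge r^2/p>\log_2N$. Hence (1) holds.

Choose $\lambda=\frac14\ln(1/p)$. Since $(e^\lambda-1)/\lambda\le e^\lambda$ and $p\le1/2$,
$$I_\lambda\le\frac r{20}+\frac32rp^{3/4}\le0.95r.$$
The bracket in Lemma 4 is thus at least $r/60-2/r\ge r/100$. Also $\delta\ge1/(2r^2)$. It follows that
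$$v(\mathcal S)\le1-e^{-1+1/(200r)}\le1-\frac1e-\frac1{600r},\qquad v(\mathcal O)\ge1-\frac3{r^2}.$$
Consequently
$$v(\mathcal S)-\Big(1-\frac1e-\frac1{1000r}\Big)v(\mathcal O)\le-\frac1{1500r}+\frac3{r^2}<0,$$
which contradicts the assumed ratio. ∎

### Proof of Corollary 3

For the lower bound, apply Theorem 2 with $r=(n/56)^{1/7}$.

For the upper bound, the greedy algorithm on the monotone submodular function $v$ has ratio $1-(1-1/b)^b\ge1-1/e+1/(11b)$ (Nemhauser et al. 1978). Each marginal value of $v$ is the mean of a variable $p\,g(q\mid\mathcal R)\in[0,\mu]$. By Hoeffding's inequality, polynomially many samples estimate all the required marginal values within $\mu/(100b^2)$, except with probability $1/(50b)$. Each greedy step then loses at most $\mu/(50b^2)$. The total expected loss is at most $\mathrm{OPT}/(25b)$. ∎

### Proof of Lemma 5

For $j=m$, the sum equals $L_mp_q^+$. For a single block $j<m$, it equals $L_j(a_q+e^{-t_j}s_q)\le L_jp_q^+$, because $e^{-t_j}\le c_q$. For a group block, it is at most $L_j(a_q+s_q)\le L_jp_q^+/c_q\le e^\epsilon L_jp_q^+$.

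For $q$ in $Q_{\mathcal X}$, let $\Delta_q=\mathbb E[g(q\mid\mathcal Y)]$, where $\mathcal Y$ contains each earlier question $q'$ independently with probability $s_{q'}$. This is the law of the earlier answers given that $q$ is read. Hence
$$f(Q_{\mathcal X})=\sum_qC_qp_q^+\Delta_q.$$

Expand $G(\mathcal X)$ into marginal values in the same order. If $x=(q,j)$ has $\pi_x(\tau)>0$, then $\tau\ge j$. In that scenario each earlier question $q'$ is answered independently with probability at least $s_{q'}$. By submodularity,
$$G(\mathcal X)\le\sum_{x\in\mathcal X}\sum_\tau y_\tau\pi_x(\tau)\Delta_{q_x}\le e^\epsilon\sum_{(q,j)\in\mathcal X}L_jp_q^+\Delta_q.$$
The total weight before $q$ is at most $\sum_{i<j}t_i+\epsilon+\mathrm{ex}(\mathcal X)$. Here the term $\epsilon$ covers the budget of block $j$ if it is a group block. Thus $L_j\le e^{\epsilon+\mathrm{ex}(\mathcal X)}C_q$, which completes the proof. ∎

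### Proof of Lemma 6

By Lemma 2 of Tang and Yuan (2021a), some sequence $Q$ of length at most $b$ has $f(Q)\ge(1-\epsilon)\mathrm{OPT}$ and all reachabilities at least $\epsilon$. Let $\hat q$ be its last question. The other questions have total weight at most $\ln\ell$.

By the choice of $i_1$, there is $i\in[\ell^2,i_1]$ such that the $i$-th largest of their weights, read as zero if there is none, is at most $\epsilon^6/(4i)$. Put $m=4i$. Then fewer than $i$ questions of $Q$ are heavy.

Give $\hat q$ and each heavy question its own single block. The light questions form at most $i$ consecutive runs. Cut each run greedily into group blocks of weight at most $\epsilon$. All but the last block of a run have weight above $\epsilon/2$. The number of blocks is therefore at most $2i+2\ell\ln\ell\le m$. Add empty group blocks in front to obtain exactly $m$.

For $j<m$, let $t_j^*$ be the weight of block $j$. Let $t_j$ be the least positive multiple of $\epsilon/m$ that is at least $t_j^*$. Choose a map that sends each heavy question of $Q$ to its block. This defines a template. The placements of $Q$, padded with dummies, form a feasible set $\mathcal X^*$ of excess zero.

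Let $\mathcal J$ be the set of questions answered in $Q$, and let $\tau^*$ be the block of the last question read. Put $L_j^*=\Pr[\tau^*\ge j]$ and $y_j^*=\Pr[\tau^*=j]$. From $t_j^*\le t_j\le t_j^*+\epsilon/m$ we obtain $L_j^*\le e^\epsilon L_j$ and $y_j^*\le e^\epsilon y_j$. For $x=(q,j)\in\mathcal X^*$, the probability $\Pr[q\in\mathcal J,\ \tau^*=\tau]$ is

- zero if $\tau<j$, and $y_\tau^*s_q$ if $\tau>j$;
- $L_m^*p_q^+$ if $\tau=j=m$;
- $L_j^*a_q$ if $\tau=j<m$ and the block is single;
- at most $\min\{y_j^*,\ L_j^*a_q+y_j^*s_q\}$ if $\tau=j$ is a group block.

In every case it is at most $e^\epsilon y_\tau\pi_x(\tau)$. Monotonicity and submodularity give
$$g(\mathcal J)\le g(\mathcal Y_{\tau^*})+\sum_{q\in\mathcal J}g(q\mid\mathcal Y_{\tau^*}).$$
Taking expectations shows that the sum in the lemma is at least $e^{-\epsilon}f(Q)\ge(1-2\epsilon)\mathrm{OPT}$. ∎

### Proof of Lemma 7

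Fix $\tau$ and write $\mathcal T=\mathcal T_\tau(\mathcal X,\mathcal Z)$. Each indicator $\mathbf 1_{q\in\mathcal T}$ is a nondecreasing function of independent bits, and $g(q\mid\mathcal T-q)$ is a nonincreasing function of them. Two such functions have nonpositive covariance (Harris 1960). Hence
$$\mathbb E[g(\mathcal T)]\le\mathbb E[g(\mathcal T-q)]+\Pr[q\in\mathcal T]\ \mathbb E[g(q\mid\mathcal T-q)].$$

Let $x\in\mathcal X$ be a placement that is not rare. The questions of $\mathcal X$ are distinct, so $\Pr[q_x\in\mathcal T]\le\pi_x(\tau)$. Replacing the indicator of $q_x$ by a fresh coin of bias $\pi_x(\tau)$ therefore does not decrease the expectation. The indicators remain nondecreasing functions of independent bits, so we may repeat this step. We obtain $\mathbb E[g(\mathcal T)]\le U$, where $U$ is the expected utility of independent answers from the placements that are not rare.

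The rare placements have total probability at most $\epsilon$. With probability at least $1-\epsilon$, none of them is answered. A given rare $x$ is the only rare placement answered with probability at least $(1-\epsilon)\pi_x(\tau)$. These events are disjoint and independent of the other answers. The expected utility in scenario $\tau$ is thus at least
$$(1-\epsilon)\Big(U+\sum_{x\text{ rare in }\tau}\pi_x(\tau)g(\{q_x\})\Big).$$
Averaging over $\tau$ proves the lemma. ∎

### Proof of Lemma 8

Let $u$ be a uniform cell independent of $\mathcal Z$, and put $\mathcal Y_\tau=\mathcal T_\tau(\mathcal X,\mathcal Z+u)$. We first claim that, in scenario $\tau$, the expected marginal value of $(x,B)$ is at least
$$(1-\epsilon)\,\pi_x(\tau)\ \mathbb E\big[\mathbf 1_{|\mathcal Z|<3\ell}\ g(q_x\mid\mathcal Y_\tau)\big].\tag{2}$$
If $x$ is rare, this follows from $g(\{q_x\})\ge g(q_x\mid\mathcal Y_\tau)$.

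Otherwise the marginal value is $\mathbb E[\mathbf 1_{\mathcal B_\tau\cap\mathcal Z\ne\emptyset}\ \varphi(\mathcal Z)]$, where
$$\varphi(\mathcal Z)=\mathbf 1_{|\mathcal Z|\le3\ell}\ g\big(q_x\mid\mathcal T_\tau(\mathcal X,\mathcal Z)\big)$$
is nonincreasing. List $\mathcal B_\tau$ in random order as $u_1,u_2,\dots$. The cell $u_i$ is the first one in $\mathcal Z$ with probability $(1-\sigma)^{i-1}\sigma$, whatever the list. Conditioning on this event inserts $u_i$, deletes $u_1,\dots,u_{i-1}$, and leaves the other cells unchanged. Each $u_i$ is uniform, so the marginal value is at least
$$\Pr[\mathcal B_\tau\cap\mathcal Z\ne\emptyset]\ \mathbb E[\varphi(\mathcal Z+u)].$$
By the choice of $|\mathcal B_\tau|$, the first factor is at least $\min\{\pi_x(\tau)-\sigma,\ 1-e^{-\ell}\}\ge(1-\epsilon)\pi_x(\tau)$. This proves (2).

Markov's inequality for $2^{|\mathcal Z|}$ gives $\Pr[|\mathcal Z|\ge3\ell]\le(e/8)^\ell\le\epsilon$. Weight (2) by $y_\tau$, sum over $\tau$ and $x\in\mathcal X^*$, and apply Lemma 6 to each outcome of $(\mathcal Z,u)$. The left side of the lemma is then at least
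$$(1-4\epsilon)\mathrm{OPT}-\sum_\tau y_\tau\,\mathbb E\big[\mathbf 1_{|\mathcal Z|<3\ell}\ g(\mathcal Y_\tau)\big].\tag{3}$$

It remains to account for the extra cell. The function $h(\mathcal Z)=g(\mathcal T_\tau(\mathcal X,\mathcal Z))$ is monotone and submodular with $h(\emptyset)=0$. Hence $\sum_{u'\in\mathcal Z}h(u'\mid\mathcal Z-u')\le h(\mathcal Z)$. Since $M\sigma=\ell$,
$$\mathbb E\big[\mathbf 1_{|\mathcal Z|<3\ell}\ h(u\mid\mathcal Z)\big]=\frac{1-\sigma}{M\sigma}\ \mathbb E\Big[\mathbf 1_{|\mathcal Z|\le3\ell}\sum_{u'\in\mathcal Z}h(u'\mid\mathcal Z-u')\Big]\le\epsilon\ \mathbb E\big[\mathbf 1_{|\mathcal Z|\le3\ell}\ h(\mathcal Z)\big].$$
As $g(\mathcal Y_\tau)=h(\mathcal Z)+h(u\mid\mathcal Z)$, the sum in (3) is at most $(1+\epsilon)H(\mathcal X)$. ∎

### Proof of Lemma 9

*Number of swaps.* We have $e\le\beta^\ell\le3$. By Lemma 7, every feasible $\mathcal X$ satisfies
$$\Phi(\mathcal X)\le3\ell H(\mathcal X)\le3\ell\,G(\mathcal X)/(1-\epsilon).\tag{4}$$
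The first part of Lemma 5 gives $G(\mathcal X)\le e^\epsilon b\mu$, so $\Phi(\mathcal X)\le4\ell b\mu$. By submodularity, a swap increases $\Phi-P$ by at least its gain. This quantity starts at zero, so there are at most $8\ell^2b^2$ swaps.

*Excess.* Consider a run with the template of Lemma 6 and $\mathrm{OPT}\le\nu\le2\mathrm{OPT}$. Suppose that the excess is at most $\epsilon$ before a swap. After the swap it is at most $\epsilon+\eta\le2\epsilon$. Lemma 5 and (4) then give $\Phi(\mathcal X)\le4\ell\nu$. By the Cauchy–Schwarz inequality,
$$\Gamma\,\mathrm{ex}(\mathcal X)^2/m\le P(\mathcal X)\le\Phi(\mathcal X)\le4\ell\nu.$$
Hence $\mathrm{ex}(\mathcal X)\le\epsilon$. By induction, this bound holds throughout the run.

*Value.* Let $\mathcal X$ be the final solution, and abbreviate $H_i=H_i(\mathcal X)$ and $A=(1-4\epsilon)\mathrm{OPT}$. Pair the members of $\mathcal X^*$ with those of $\mathcal X$, matching members of the same class whenever both sets use that class. Each pair and each color define a swap. We sum the gains over the $b$ pairs and average over the colors. The result is at most $2b\theta\le2\epsilon\,\mathrm{OPT}$. We bound its three parts, the first two as in Buchbinder and Feldman (2024).

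A uniform color lies in a given set $J$ of $i$ colors with probability $i/\ell$. By the choice of tags and Lemma 8 applied to each $\mathcal X_J$, the insertion terms total at least
$$\epsilon\sum_{i=1}^\ell\beta^{i-1}\big(A-(1+\epsilon)H_i\big).$$

Submodularity gives $\sum_{x\in\mathcal X_J}H(x\mid\mathcal X_J-x)\le\sum_{j\in J}\big(H(\mathcal X_J)-H(\mathcal X_{J-j})\big)$. The removal terms therefore total at most
$$\sum_{i=1}^\ell\beta^{i-1}(H_i-H_{i-1}).$$

View $P$ as a function of the vector $W$ of group block weights. It is convex, and
$$P(W+\xi)\le P(W)+\langle\nabla P(W),\xi\rangle+\Gamma\|\xi\|_2^2.$$
By convexity, the linear terms of the $b$ swaps sum to at most $P(\mathcal X^*)-P(\mathcal X)\le0$. Each weight in a group block is at most $\eta$. In each of $\mathcal X$ and $\mathcal X^*$, these weights total at most $\ln\ell+2\epsilon\le\ell$. The quadratic terms thus sum to at most $2\Gamma\eta\ell=8\epsilon^2\nu\le\epsilon\,\mathrm{OPT}$.

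Combining the three bounds gives
$$\sum_{i=1}^\ell\beta^{i-1}(\beta H_i-H_{i-1})\ge\epsilon A\sum_{i=1}^\ell\beta^{i-1}-3\epsilon\,\mathrm{OPT}=\frac{\beta^\ell-1}{1+\epsilon}A-3\epsilon\,\mathrm{OPT}.$$
The left side telescopes to $\beta^\ell H(\mathcal X)$. Since $\beta^\ell\ge e$, we obtain $H(\mathcal X)\ge(1-1/e-5\epsilon)\mathrm{OPT}$. ∎

### Proof of Theorem 4

One of the guesses satisfies $\mathrm{OPT}\le\nu\le2\mathrm{OPT}$. By Lemma 9, the chosen solution has $H(\mathcal X)\ge(1-1/e-5\epsilon)\mathrm{OPT}$. Lemmas 5 and 7 hold for every template, so
$$f(Q_{\mathcal X})\ge e^{-3\epsilon}(1-\epsilon)H(\mathcal X)\ge(1-1/e-8\epsilon)\mathrm{OPT}.$$

In one iteration, it suffices to query each set $\mathcal T_\tau(\mathcal X_J,\mathcal Z)$ with $|\mathcal Z|\le3\ell$, together with all sets that differ from it in one question. This takes $O_\epsilon(n^{3\ell+1})$ queries. The marginal value of a tagged placement is then a known affine function of the indicators $\mathbf 1_{\mathcal B_\tau\cap\mathcal Z\ne\emptyset}$. The method of conditional expectations finds the candidate tags without further queries.

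There are $O_\epsilon(n^2)$ iterations in each of $O_\epsilon(n\log^2n)$ runs, which gives the stated bound. ∎

### Proof of Theorem 6

Run Algorithm 1 with $G$ in place of $H$ and without tags. The inequality of Lemma 7 is then trivial. The inequality of Lemma 8 follows from Lemma 6 by taking $\mathcal Y_\tau$ to be the random set of answers from $\mathcal X$ in scenario $\tau$. The proof of Lemma 9 uses only these two inequalities, monotonicity, submodularity, and $H(\emptyset)=0$. It therefore applies unchanged. Over all runs, the algorithm needs $O_\epsilon(n^4\log^2n)$ marginal values of $G$.

*Without PNA.* Every question placed before block $m$ has $c_q>0$ and hence $s_q=1$. So $\pi_x(\tau)\in\{0,1\}$ unless $x$ lies in block $\tau$ and that block is single. A feasible set with one added placement has at most two members in such a block. Each marginal value can thus be computed exactly with $O(m)$ queries.

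*With randomization.* Each marginal value is the mean of the variable $\sum_\tau y_\tau\pi_x(\tau)g(q_x\mid\mathcal Y_\tau)$. By Lemma 5, this variable lies in $[0,e^\epsilon\mu]$. Estimate each mean from $O_\epsilon(n^2\log n)$ fresh samples, and abort any run that exceeds $8\ell^2b^2$ swaps.

By Hoeffding's inequality, with probability at least $1-\epsilon$ every gain is estimated within $\theta/2$. On the same event, every final value $G(\mathcal X)$, being a sum of $b$ marginal values, is estimated within $\epsilon\mu$. Lemma 9 then applies, and the final selection loses at most $2\epsilon\,\mathrm{OPT}$. The expected ratio is at least $1-1/e-11\epsilon$, with $O_\epsilon(n^7)$ queries.

Rescaling $\epsilon$ proves both statements. ∎
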